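# The Exact Price of Robustness in Decision Trees under Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision tree with $n$ leaves can fit any $n$ distinct examples. We determine how many leaves are needed to fit them robustly. The data is $r$-separated, the dimension is arbitrary, and the tree must be correct under $\ell_\infty$ perturbations of size $\rho<r$. For every ratio $\rho/r$ we prove upper and lower bounds that match up to a factor $1+o(1)$ in the exponent. The answer is a staircase with a step at each integer value of $r/\rho$. For example, it is $n^{(1/2+o(1))\log_2 n}$ at $\rho=r/3$ and $n^{(2/3+o(1))\sqrt{\log_2 n}}$ at $\rho=r/5$. Polynomial size is guaranteed exactly when $\rho=O(r/\log\log n)$, and linear size exactly when $\rho=O(r/(\log n\log\log n))$. One greedy algorithm attains the bound at all radii below $r/2$. At each fixed ratio below $1/2$, there are datasets on which trees with a slightly smaller size exponent have robust accuracy only $1/2+o(1)$.

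## 1 Introduction

A model used for consequential decisions should be simple enough to inspect and stable under small changes to its input. Decision trees are the standard simple model, and their simplicity is measured by the number of leaves. Whether interpretability and robustness can be had together is therefore a quantitative question: how many leaves does robustness cost?

Moshkovitz, Yang and Chaudhuri (2021) studied this question through *separation*. Data is $r$-separated if examples with different labels are at $\ell_\infty$ distance at least $2r$. No classifier can be correct and robust at radius $r$ without this property. They showed that separated data in $[-1,1]^d$ has a tree of size $2^{O(d/r)}$, and that parity needs size $2^{\Omega(d)}$. They then obtained dimension-free robust models under linear separability, and asked what weaker assumptions can give.

These bounds leave the cost of robustness undetermined. The parity dataset has $2^d$ examples and needs $2^d$ leaves even when $\rho=0$. In terms of the number of examples $n$, this lower bound is only linear, while the upper bound grows without limit in $d$.

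In this paper we determine what separation alone guarantees. Let $L(n,\rho/r)$ be the worst-case size of the smallest tree that is correct at radius $\rho$ on $n$ examples that are $r$-separated. Table 1 lists instances of our main theorem.

| Radius | $L(n,\rho/r)$ |
|---|---|
| $r/2\le\rho<r$ | $\binom{n}{\lfloor n/2\rfloor}$ |
| $r/3\le\rho<r/2$ | $n^{(1/2+o(1))\log_2 n}$ |
| $r/4\le\rho<r/3$ | $n^{(1/2+o(1))\ln n/\ln\ln n}$ |
| $r/5\le\rho<r/4$ | $n^{(2/3+o(1))\sqrt{\log_2 n}}$ |
| $r/6\le\rho<r/5$ | $n^{(2/3+o(1))\sqrt{2\ln n/\ln\ln n}}$ |
| $\rho=tr/\ln\ln n$, with $t>0$ fixed | $n^{e^{2t}+o(1)}$ |
| $\rho=O(r/(\ln n\,\ln\ln n))$ | $\Theta(n)$ |

*Table 1: The worst-case size of a robust tree. Without robustness, $n$ leaves suffice.*

The paper makes three contributions.

**A tight law at every radius.** Theorem 1 determines $\ln(L/n)$ up to a factor $1+o(1)$ and an additive constant, uniformly in $\rho/r$. In particular, robustness at any fixed fraction of the separation has a superpolynomial cost.

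**An optimal algorithm.** A greedy top-down rule attains the law for all $\rho<r/2$ without knowing $r$. It also learns robust trees of dimension-free size for distributions with a small covering number, which need not be linearly separable.

**An all-or-nothing lower bound.** At a fixed ratio $\rho/r<1/2$, allowing errors does not change even the leading constant of the exponent. In the worst case, robust accuracy $51\%$ needs asymptotically the same exponent as robust accuracy $100\%$.

## 2 Related Work

**Robust and interpretable trees.** Yang et al. (2020) proposed separation as the property that reconciles robustness with accuracy. Chen et al. (2019) and Andriushchenko and Hein (2019) train robust trees and ensembles, but do not determine the size needed to fit separated data. Bressan et al. (2024) characterize the concepts that shallow trees approximate, without an adversary. We know of no earlier tight bound on $L$.

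**Robust memorization.** The corresponding question for neural networks is studied by Bubeck and Sellke (2021), Egosi et al. (2025) and Kim et al. (2025). Our lower bounds cannot come from counting parameters, since our hard datasets have descriptions of polynomial length.

**Near neighbors in $\ell_\infty$.** This is the closest work in technique. Indyk (2001) obtains approximation $O(\log_p\log d)$ in space about $n^p$. He uses coordinate cuts that duplicate few points, analyzed with a $p$-th power potential. Andoni, Croitoru and Pătraşcu (2008) show that this trade-off is optimal for decision-tree data structures, using an isoperimetric inequality for a product measure with doubly exponential tails. Panigrahy, Talwar and Wieder (2010) introduced robust expansion and cell sampling, and Kapralov and Panigrahy (2012) bounded the robust expansion of $\ell_\infty$. We use all of these ideas, and they explain why $\log\log n$ appears.

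That trade-off is tight up to a constant factor in the approximation ratio. In our problem, a constant factor in $r/\rho$ changes the *power* of $\log n$ in the exponent. The exact law needs two further ingredients. One is an extremal distribution for which the cutting and isoperimetric inequalities have the same exponent. The other is a hierarchical dataset that is extremal at all scales at once. The factor $\log n\log\log n$ is familiar from the region growing of Seymour (1995). Here we also prove that it is necessary.

## 3 Preliminaries

**Trees.** Each inner node tests whether $z_i\ge\theta$ for a feature $i$ and a threshold $\theta$. Each leaf has a label in $\{-1,+1\}$. The *size* of a tree is its number of leaves.

**Robustness.** Let $\mathbb B(x,\rho)$ be the closed $\ell_\infty$ ball. A tree *$\rho$-fits* an example $(x,y)$ if it outputs $y$ on all of $\mathbb B(x,\rho)$. Its *astuteness* at radius $\rho$ is the probability that it $\rho$-fits a random example. On a finite dataset we use the uniform distribution.

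**The price of robustness.** For $0<\rho<r$, let $L(n,\rho/r)$ be the least $s$ such that every $r$-separated dataset of at most $n$ examples, in any dimension, is $\rho$-fit by a tree of size at most $s$. Throughout,
$$m=\lceil r/\rho\rceil-1,\qquad k=\lfloor m/2\rfloor,\qquad\text{so that}\qquad \frac r{m+1}\le\rho<\frac rm .$$
For $m\ge2$ define
$$\lambda=\begin{cases}(\ln n)^{1/k}& m=2k,\\ (\ln n/\ln\ln n)^{1/k}& m=2k+1,\end{cases}\qquad
c_m=\frac{k}{k+1}\cdot\begin{cases}(\ln 2)^{-1/k}& m=2k,\\ k^{1/k}& m=2k+1.\end{cases}$$
Note that $c_m\ge1/2$ and that $c_m\to1$ as $m\to\infty$.

## 4 Separation and Robust Trees

We begin with the main result. Proofs are given in Appendix A.

**Theorem 1.**

(a) If $r/2\le\rho<r$, then $L(n,\rho/r)=\binom n{\lfloor n/2\rfloor}$.

(b) For every $\eta\in(0,1)$ there is $n_0$ such that for all $n\ge n_0$ and all $0<\rho<r/2$,
$$\tfrac1{10}\,n^{1+(1-\eta)c_m(\lambda-1)}\ \le\ L(n,\rho/r)\ \le\ n^{1+(1+\eta)c_m(\lambda-1)} .$$

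Part (a) is elementary, and the substance is in part (b). Since $n_0$ does not depend on $\rho/r$, the radius may shrink with $n$. This locates the radii at which robustness becomes affordable.

**Corollary 2.** Let $\rho/r$ depend on $n$. Then:

1. $L=n^{O(1)}$ if and only if $\rho/r=O(1/\ln\ln n)$.
2. If $\rho/r=t/\ln\ln n$ for a constant $t>0$, then $L=n^{e^{2t}+o(1)}$.
3. $L=O(n)$ if and only if $\rho/r=O(1/(\ln n\,\ln\ln n))$.

The cost comes from using a single tree. For any $\rho<r$, the ball around a positive example can be cut off from all negative balls with one threshold per negative example. A union of boxes with at most $n^2/4$ conditions therefore always $\rho$-fits the data.

## 5 Upper and Lower Bounds

In this section $m\ge2$.

### 5.1 A greedy algorithm

An example whose ball crosses a threshold must be handled on both sides. A split $(i,\theta)$ therefore turns a set $S$ of examples into two possibly overlapping sets,
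$$S_<=\{x\in S: x_i-\rho<\theta\},\qquad S_\ge=\{x\in S:x_i+\rho\ge\theta\}.$$
The split is *proper* if both sets are smaller than $S$. Its *exponent* is then the unique $p\ge1$ with $|S_<|^p+|S_\ge|^p=|S|^p$. This is an analogue of the branching numbers used to analyze satisfiability algorithms.

> **Algorithm 1: MinExp$(S,\rho)$**
>
> 1. If all of $S$ has one label, return a leaf with that label.
> 2. Find a proper split $(i,\theta)$ of smallest exponent.
> 3. Return a node testing $z_i\ge\theta$, with subtrees MinExp$(S_<,\rho)$ and MinExp$(S_\ge,\rho)$.

There are $O(d|S|)$ different splits to examine at a node.

The analysis rests on the worst possible distribution of one feature. For $p>1$, the *extremal profile* $a_0,\dots,a_m\in(0,1)$ is built from the middle outwards. Set $a_k=1/2$ if $m$ is even, and $a_k=1-2^{-1/p}$ if $m$ is odd. Set $a_{j-1}=1-(1-a_j^p)^{1/p}$ for $1\le j\le k$, and $a_{m-j}=1-a_j$ for $0\le j\le k$. Then
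$$a_j^p+(1-a_{j-1})^p=1\qquad (j=1,\dots,m).\tag{1}$$
Write $\alpha(p)=a_0$. Define
$$\big(g(p),G(p)\big)=\begin{cases}\big(p^k\ln2,\ p^k\big)& m=2k,\\ \big(p^k\ln p,\ p^k(1+\ln p)\big)& m=2k+1.\end{cases}$$

**Claim 3.** $\max\{g(p),\,G(p)/3\}\le\ln(1/\alpha(p))\le2G(p)$.

**Claim 4.** If $S$ is $r$-separated and contains both labels, and $\alpha(p)\le1/|S|$, then $S$ has a proper split of exponent at most $p$.

These claims give the upper bound. The factor $k/(k+1)$ in $c_m$ arises because the exponent improves as the nodes get smaller.

**Theorem 5.** On any $r$-separated dataset of at most $n$ examples, MinExp returns a tree that $\rho$-fits all the examples.

(a) Its size is at most $n^p$, where $G(p)=3\ln n$.

(b) For fixed $m$, its size is at most $n^{(c_m+o(1))\lambda}$.

### 5.2 Lower bound for a small radius

For large $m$ we draw the features independently from the extremal profile. Each point is then replaced by two *twins* with opposite labels that differ in one private feature. Every piece into which the tree cuts their neighborhood needs its own test of that feature. Counting these tests loses no logarithmic factor, which matters when $L$ is nearly linear.

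**Theorem 6.** Fix $\beta\in(0,1/10]$ and let $n$ be sufficiently large in terms of $\beta$. If $m\le\ln^2n$ and $G(p)=(\beta/3)\ln n$, then
$$L(n,\rho/r)\ge\tfrac1{10}\,n^{1+(1-6\beta)(p-1)}.$$

### 5.3 Lower bound for a constant radius

For fixed $m$, Theorem 6 loses a constant factor in the exponent, because a single profile is extremal at only one scale. We therefore arrange the examples in nested clusters and use a different profile at each height.

The tree can remove many individual examples from a cluster before the induction reaches it. The induction must thus apply to every dense subset of a cluster. This stronger statement also handles trees that make errors.

**Theorem 7 (all or nothing).** Fix $m\ge2$ and $\eta,\epsilon\in(0,1/2)$. For every sufficiently large $n$ there is an $r$-separated dataset of at most $n$ examples in $[-r,r]^d$, with $d\le n^2$, on which every tree with astuteness at least $1/2+\epsilon$ at radius $\rho$ has size at least $n^{(1-\eta)c_m\lambda}$.

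### 5.4 Learning without linear separability

The upper bound extends to distributions, with a covering number in the role of $n$.

**Theorem 8.** Let $\mu$ be an $r$-separated distribution whose support is covered by $n$ axis-parallel cubes of side $\kappa$, and suppose that $\rho+2\kappa<r/2$. From $\lceil(n+\ln(1/\delta))/\epsilon\rceil$ examples, and without knowing the cover, one can construct a tree that has astuteness at least $1-\epsilon$ at radius $\rho$ with probability at least $1-\delta$. Its size obeys the bounds of Theorem 5 for radius $\rho+2\kappa$.

## 6 Conclusion

Separation alone gives robust decision trees whose size does not depend on the dimension, and Theorem 1 determines this size at every radius. The results are worst-case and concern axis-parallel tests. It remains open what the law is for trees with general linear tests, and what the leading constant is when the dimension is much smaller than $n$.

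## A Proofs

### A.1 The greedy algorithm

**Proof of Claim 3.** By (1), $a_j^p=1-(1-a_{j-1})^p$, and this lies between $a_{j-1}$ and $pa_{j-1}$. With $\ell_j=\ln(1/a_j)$ we get
$$p\ell_j\le\ell_{j-1}\le p\ell_j+\ln p\le p(\ell_j+1)-1 .$$
Hence $p^k\ell_k\le\ell_0\le p^k(\ell_k+1)$.

If $m$ is even, then $\ell_k=\ln2$. If $m$ is odd, then $1/(2p)\le a_k\le(\ln 2)/p$, so $\ln p+1/3\le\ell_k\le\ln p+1$. The claim follows in both cases. ∎

**Proof of Claim 4.** Choose oppositely labeled $x,x'\in S$ and a feature $i$ with $x_i'-x_i\ge2r$. For $j=0,\dots,m$ let $t_j=x'_i-2\rho(m-j)$, and let $F_j$ be the fraction of $S$ whose $i$-th feature is less than $t_j$. Since $m\rho<r$, we have $t_0>x_i$. Therefore
$$F_0\ge1/|S|\ge a_0\qquad\text{and}\qquad F_m\le1-1/|S|\le a_m .$$

Let $j\ge1$ be the first index with $F_j\le a_j$. Then $F_{j-1}\ge a_{j-1}$. The split $(i,t_j-\rho)$ has $|S_<|=F_j|S|$ and $|S_\ge|=(1-F_{j-1})|S|$. It is proper because $x'\notin S_<$ and $x\notin S_\ge$. By (1), $F_j^p+(1-F_{j-1})^p\le1$. ∎

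**Proof of Theorem 5.**

*Robustness.* By Claim 4 with $p$ large, a proper split always exists. So the algorithm stops, at depth less than $n$. If $z\in\mathbb B(x,\rho)$, then $x$ belongs to the set held by each node on the path of $z$. Thus $z$ receives the label of $x$.

*Part (a).* By Claim 4, every inner node satisfies
$$|S_<|^p+|S_\ge|^p\le|S|^p\qquad\text{whenever }\alpha(p)\le1/|S|.\tag{2}$$
If $G(p)=3\ln n$, then $\alpha(p)\le1/n$ by Claim 3. By induction, the subtree built for $S$ has at most $|S|^p$ leaves.

*Part (b).* Let $P=\frac{k+1}{k}c_m\lambda$, which tends to infinity with $n$. The definitions of $c_m$ and $\lambda$ give, for every constant $s>0$,
$$g(s^{1/k}P)=(s+o(1))\ln n.\tag{3}$$
Fix an integer $H$. Put $n_h=n^{h/H}$ and $p_h=((h+1)/H)^{1/k}P$. By (3) and Claim 3, $\alpha(p_h)\le1/n_h$ for $h=1,\dots,H$ and large $n$. Let $T_h$ be the largest size of an output on at most $n_h$ examples. Then $T_0=1$.

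Consider a run on at most $n_h$ examples, and call a node *heavy* if it holds more than $n_{h-1}$ examples. By (2), the sum of $|S|^{p_h}$ over the nodes at any one depth is at most $n_h^{p_h}$. So each depth has at most $n^{p_h/H}$ heavy nodes, and there are at most $n^{1+p_h/H}$ in total. Each is a leaf or has at most two children that are not heavy. Hence $T_h\le2n^{1+p_h/H}T_{h-1}$, and
$$\ln T_H\le H\ln(2n)+P\ln n\cdot\frac1H\sum_{h=1}^H\Big(\frac{h+1}H\Big)^{1/k}.$$
The first term is $o(P\ln n)$. As $H\to\infty$, the average tends to $\int_0^1s^{1/k}\,ds=k/(k+1)$. ∎

### A.2 The grid

The lower bounds share the following setup.

*Levels and grid values.* Features of examples take values among the *levels* $v_j=-r+2rj/(m+1)$, for $j=0,\dots,m+1$. We call $v_1,\dots,v_m$ the *inner* levels. Perturbed inputs take values in $Q=\{q_0,\dots,q_m\}$, where $q_j=(v_j+v_{j+1})/2$.

We say that $q_j$ is *adjacent* to $v_j$ and $v_{j+1}$. Two vectors are adjacent if they are adjacent in every feature. Their distance is then $r/(m+1)\le\rho$.

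*Boxes.* A *box* is a product $B=\prod_iA_i$ of nonempty intervals of $Q$. Feature $i$ is *constrained* in $B$ if $A_i\ne Q$. Let $\Gamma(A)$ be the set of levels adjacent to some element of $A$, and let $\Gamma(B)=\prod_i\Gamma(A_i)$.

We regard a tree as a function on the grid $Q^d$, and remove every test that sends all grid points reaching it to the same side. This does not increase the size. The grid points reaching any node then form a box.

*Measures.* Suppose that
$$0=b_0\le a_0<b_1<a_1<\dots<b_m<a_m\le b_{m+1}=1,$$
and set $a_{-1}=0$ and $a_{m+1}=1$. Draw $\omega$ uniformly from $(0,1]$. Let $X=v_j$ if $\omega\in(a_{j-1},a_j]$, and let $Z=q_j$ if $\omega\in(b_j,b_{j+1}]$. Then $X$ and $Z$ are always adjacent. Denote their laws by $\pi$ and $\nu$. We use the same letters for vectors formed from independent copies of $(X,Z)$.

### A.3 Small radius

**Proof of Theorem 6.** Let $N=\lfloor n/2\rfloor$. Use the extremal profile, with
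$$b_j=a_j^p=1-(1-a_{j-1})^p\qquad(j=1,\dots,m).$$
The two sequences interlace because $p>1$. For large $n$, Claim 3 gives $\alpha=\alpha(p)\ge N^{-\beta}$. From $p^k\le G(p)\le p^{k+1}$ we get $p\le\ln N$ and $p-1\ge\ln p\ge1/m$.

*Properties of the measures.* We have $\nu(q_0)=\nu(q_m)=b_1\ge\alpha$. For $j\ge1$,
$$\nu(q_j)\ge a_j-a_j^p\ge\alpha\big(1-(1-\alpha)^{1/m}\big)\ge\alpha^2/m.$$
So every grid value has mass at least $N^{-3\beta}$.

For an interval $A=\{q_i,\dots,q_{j-1}\}$, put $u=a_j$ and $w=1-a_{i-1}$. Then $\nu(A)=u^p+w^p-1$ and $\pi(\Gamma(A))=u+w-1$. The numbers $u,w$ lie in $[u+w-1,\,1]$ and have the same sum as its endpoints. Convexity gives $u^p+w^p\le1+(u+w-1)^p$. Multiplying over the features, every box satisfies
$$\pi(\Gamma(B))\ge\nu(B)^{1/p}.\tag{4}$$

*Dataset.* Let $d=N$, and draw vectors $\xi^1,\dots,\xi^N$ independently from $\pi$. The example $x^{t,\pm}$ is $\xi^t$ with feature $t$ replaced by $\pm r$, and its label is $\pm1$.

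Twins are at distance $2r$. For $t\ne t'$, the probability that no feature $i\notin\{t,t'\}$ has $\xi^t_i=r$ and $\xi^{t'}_i=-r$ is $(1-\alpha^2)^{N-2}=o(N^{-2})$. So the data is $r$-separated with probability $1-o(1)$.

*Large boxes meet many twins.* Let $\sigma=N^{-(1-5\beta)p}$, and call a box *large* if $\nu(B)\ge\sigma N^{-3\beta}$. A large box has mass at least $N^{-p}$, and each constrained feature contributes a factor of at most $1-\alpha$. So it has at most $p\ln N/\alpha\le N^\beta\ln^2N$ constrained features. The number of large boxes is therefore $\exp(O(N^\beta\ln^3N))$.

Let $W(B)$ be the set of $t$ such that feature $t$ is unconstrained in $B$ and $\xi^t\in\Gamma(B)$. For a large box, $|W(B)|$ is binomial. By (4), its mean is at least $\frac N2\nu(B)^{1/p}\ge N^{2\beta}/2$. By Chernoff's bound, it falls below half its mean with probability at most $\exp(-N^{2\beta}/16)$. We can thus fix an $r$-separated outcome in which
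$$|W(B)|\ge\tfrac N4\,\nu(B)^{1/p}\qquad\text{for every large box }B.\tag{5}$$

*Large size.* Take a tree that $\rho$-fits the data, and a node with box $B$. For each $t\in W(B)$, the box contains two points that differ only in feature $t$, one adjacent to $x^{t,+}$ and the other to $x^{t,-}$. The subtree at this node must therefore test feature $t$. So it has at least $|W(B)|$ inner nodes. In particular, by (5), no leaf has a large box.

Stop each path at its first node with $\nu(B)\le\sigma$. The resulting boxes partition the grid. They are all large, since a child has at least $N^{-3\beta}$ times the mass of its parent. The size of the tree is therefore at least
$$\sum_B\frac N4\nu(B)^{1/p}\ \ge\ \frac N4\,\sigma^{1/p-1}\sum_B\nu(B)\ =\ \frac N4\,N^{(1-5\beta)(p-1)}.$$
Finally, $N/4\ge n/10$ and $N^{1-5\beta}\ge n^{1-6\beta}$ for large $n$. ∎

### A.4 Constant radius

Here $m\ge2$ is fixed and $p$ is large. We use a profile with slightly lighter tails. Let $\tau=1/(p\ln p)$.

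- If $m$ is even, set $a_k=1/2$. If $m$ is odd, set $b_{k+1}=1/2$ and $a_k=\tau/2$.
- Going outwards, set $b_j=a_j^p$ for $1\le j\le k$, set $a_{j-1}=\tau b_j$ for $2\le j\le k$, and set $a_0=0$.
- Complete both sequences by $a_{m-j}=1-a_j$ and $b_{m+1-j}=1-b_j$.

The sequences interlace, and $\pi$ is supported on the inner levels. Since $b_{j+1}>a_j\ge2b_j$ for $1\le j\le k$, every grid value has mass at least $b_1$. Each outward step multiplies $\ln(1/a_j)$ by $(1+o(1))p$. Hence, as $p\to\infty$,
$$\ln(1/b_1)=p\ln(1/a_1)=(1+o(1))\,g(p).\tag{6}$$

The next claim replaces (4). It says that, given $Z\in B$, the vector $X$ is still spread out.

**Claim 9.** Fix $H\ge1$, $\beta\in(0,1/3)$ and $\epsilon'\in(0,1)$. Let $p$ and $K$ be sufficiently large, with $b_1\ge K^{-H}$. Then in any dimension, for every box $B$ with $\nu(B)\ge K^{-(1-2\beta)p}$ and every set $W$,
$$\Pr[X\in W\mid Z\in B]\le K^{1-\beta}\,\pi(W\cap\Gamma(B))+\epsilon'.$$

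**Proof.** Let $C=(2/\beta)\ln(1/\epsilon')$ and $\zeta=C/\ln K\le1$. For an interval $A$ of $Q$ define
$$R_A(x)=\frac{\Pr[Z\in A\mid X=x]}{\nu(A)},\qquad M_A=\mathbb E\big[R_A(X)^\zeta\mid Z\in A\big],\qquad y=\zeta\ln\frac1{\nu(A)} .$$
The function $R_A$ is the density, with respect to $\pi$, of $X$ given $Z\in A$. Also $y\le CH$. We first show that
$$\ln M_A\le\big(1/p+O(\tau)\big)\,y,\tag{7}$$
where the hidden constant depends only on $C$ and $H$. Call $q_k$ *central*, and also $q_{k+1}$ if $m$ is odd.

*Intervals without a central value.* By symmetry, assume $A=\{q_i,\dots,q_{j-1}\}$ with $j\le k$. Then $\nu(A)\le 2^{-p}$, so $y\ge\zeta$. We have
$$\Pr[X\ne v_j\mid Z\in A]=\frac{a_{j-1}-b_i}{b_j-b_i}\le\frac{a_{j-1}}{b_j}\le\tau .$$
Everywhere $R_A\le1/\nu(A)$, while
$$R_A(v_j)\le\frac1{\pi(v_j)}\le\frac1{(1-\tau)a_j}\le\frac{\nu(A)^{-1/p}}{1-\tau}.$$
Hence $M_A\le e^{y/p+2\tau\zeta}+\tau(e^y-1)$. This gives $\ln M_A\le y/p+(2+e^{CH})\tau y$.

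*Intervals with a central value.* Now $\nu(A)\ge1/3$. The complement of $A$ consists of two possibly empty tails, each of mass at most $1/2$. Consider a nonempty left tail, of mass $b_i$, and let $f(x)$ be its conditional probability given $X=x$.

If $i\le k$, then $f=1$ below $v_i$, $f=0$ above $v_i$, and $f(v_i)\le b_i/a_i\le2^{1-p}\le\tau$. So $\mathbb Ef^2\le a_{i-1}+\tau b_i\le2\tau b_i$. If $m$ is odd and $i=k+1$, then $f$ equals its mean $1/2$ except with probability $\tau$. In both cases $\operatorname{Var}f\le2\tau b_i$.

The right tail is symmetric, so $\operatorname{Var}(\Pr[Z\in A\mid X])\le4\tau(1-\nu(A))$. By Jensen's inequality,
$$M_A\le\Big(1+\frac{\operatorname{Var}(\Pr[Z\in A\mid X])}{\nu(A)^2}\Big)^\zeta\le e^{36\tau y}.$$
This proves (7).

*Boxes.* For large $p$, the right side of (7) is at most $(1+\beta/2)y/p$. Given $Z\in B$, the features remain independent. The density of $X$ is $R=\prod_iR_{A_i}$, which is supported on $\Gamma(B)$. Therefore
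$$\mathbb E[R^\zeta\mid Z\in B]\le\nu(B)^{-(1+\beta/2)\zeta/p}\le K^{(1-3\beta/2)\zeta}.$$
By Markov's inequality, $\Pr[R>K^{1-\beta}\mid Z\in B]\le K^{-\beta\zeta/2}=\epsilon'$. The part of $W$ on which $R\le K^{1-\beta}$ has conditional probability at most $K^{1-\beta}\pi(W\cap\Gamma(B))$. ∎

**Proof of Theorem 7.** Fix a large integer $H$ and a small $\beta>0$. Let $K=\lfloor(n/2)^{1/H}\rfloor$, and let $P$ be as in (3). For $h=3,\dots,H$, put
$$p_h=\Big(\frac{h-2}{H}\Big)^{1/k}P,$$
and let $\pi_h,\nu_h$ be the measures of the profile above with $p=p_h$. Then $p_h\to\infty$ and $p_h=O(\ln K)$. By (3) and (6), this profile has
$$b_1=K^{-(h-2)+o(1)},\qquad a_1=K^{-o(1)}.\tag{8}$$
Let $\pi_1$ and $\pi_2$ be the point mass at $v_1$.

*Dataset.* An *item* is a string $t\in[K]^H$. A *cluster* of height $h$ consists of the $K^h$ items that share a given prefix of length $H-h$. If $h\ge1$, it has $K$ children of height $h-1$.

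The features are the ordered pairs $f=(i,j)$ of items, so $d=K^{2H}\le n^2$. A cluster *owns* $(i,j)$ if it contains $i$ or $j$. For each feature $f$ and each cluster $U$ of height $h-1<H$, draw $\xi^U_f\sim\pi_h$ independently.

Each item $t$ gives two examples $x^{t,\pm}$ with labels $\pm1$, where
$$x_f^{t,\pm}=\begin{cases}\pm r& f=(t,t),\\ r& f=(t,j),\ j\ne t,\\ -r& f=(i,t),\ i\ne t,\\ \xi_f^U&\text{otherwise.}\end{cases}$$
In the last case, $U$ is the largest cluster that contains $t$ and does not own $f$. Any two examples are at distance $2r$.

A tree *fits an item* $t$ if it gives the correct label to every grid point adjacent to $x^{t,+}$ and to every grid point adjacent to $x^{t,-}$. A tree with astuteness at least $1/2+\epsilon$ fits at least $2\epsilon K^H$ items.

*Deep features.* Call a feature $f$ *deep* in a box if $A_f$ does not contain $\{q_1,\dots,q_{m-1}\}$. If $f$ is not deep, then $\Gamma(A_f)$ contains every inner level. So, on vectors of inner levels, the set $\Gamma(B)$ is determined by the deep features of $B$ and their intervals.

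A constrained feature has $\nu_h(A_f)\le1-b_1$. A deep feature omits both $q_0,q_1$ or both $q_{m-1},q_m$, so it has $\nu_h(A_f)\le1-a_1$. By (8), a box with $\nu_h(B)\ge K^{-p_h}$ has
$$\text{at most }K^{h-2+o(1)}\text{ constrained features and at most }K^{o(1)}\text{ deep features.}\tag{9}$$

*Fixing the randomness.* Let $\epsilon_h=\epsilon\,4^{h-H}$ and $\epsilon_h'=\epsilon_h/10$. For $h\ge3$, consider the sets $V$ that are unions of $\Gamma(B)$ over at most $K^{1-\beta}/\epsilon'_h$ boxes with $\nu_h(B)\ge K^{-p_h}$. Regard them as sets of vectors of inner levels. By (9), there are at most $\exp(K^{1-\beta+o(1)})$ such sets.

For a cluster $U$ of height $h$, the vectors $\xi^{U'}$ of its $K$ children $U'$ are independent draws from $\pi_h$. By Hoeffding's inequality, the bound
$$\#\{U':\xi^{U'}\in V\}\ge(\pi_h(V)-\epsilon'_h)K\tag{10}$$
fails with probability $e^{-\Omega(K)}$. We fix an outcome in which (10) holds for all $h\ge3$, all $U$ and all $V$.

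*The induction.* Let $s_2=2$ and $s_h=\epsilon'_hK^{(1-3\beta)p_h}s_{h-1}$. For large $n$, all $s_h\ge2$. We prove the following statement for $h=2,\dots,H$.

> A tree that fits at least an $\epsilon_h$ fraction of the items of a cluster of height $h$ has size at least $s_h$.

For $h=2$, the tree fits some item and so needs both labels.

Let $h\ge3$, and suppose that $T$ fits a set $S$ of at least $\epsilon_hK^h$ items in a cluster $U$ of height $h$. We drop the subscript $h$ from $p,\pi,\nu,\epsilon'$. On a feature that $U$ does not own, all examples of $U$ have the same level. Substitute an adjacent grid value for each such feature in $T$. The resulting tree, still called $T$, is no larger, fits $S$, and tests only features owned by $U$.

Let $\sigma=K^{-(1-3\beta)p}$. Stop each path of $T$ at its first node that is a leaf or has $\nu(B)\le\sigma$. These *stopped boxes* partition the grid. Each satisfies $\nu(B)\ge\sigma b_1\ge K^{-(1-2\beta)p}$, so Claim 9 and (9) apply to it.

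Call a child $U'$ of $U$ *good* if $S$ contains at least an $\epsilon_h/2$ fraction of it. At least $\epsilon_hK/2=5\epsilon'K$ children are good. Call a stopped box $B$ *useful* if some good child $U'$ has $\xi^{U'}\in\Gamma(B)$ and owns no deep feature of $B$.

*A useful box has a large subtree.* Let $B$ and $U'$ be as in this definition. Let $S'$ consist of the items of $S\cap U'$ that occur in no constrained feature of $B$. By (9),
$$|S'|\ge\tfrac{\epsilon_h}2K^{h-1}-2K^{h-2+o(1)}\ge\epsilon_{h-1}K^{h-1}.$$
For $t\in S'$ we have $x^{t,\pm}\in\Gamma(B)$. To see this, consider each feature $f$.

- If $f$ is unconstrained, it imposes no condition.
- If $f$ is constrained but not deep, then $t$ does not occur in $f$. So $x_f^{t,\pm}$ is an inner level and lies in $\Gamma(A_f)$.
- If $f$ is deep, then $U$ owns $f$ and $U'$ does not. So $x_f^{t,\pm}=\xi_f^{U'}\in\Gamma(A_f)$.

Let $\phi$ move each coordinate of a grid point to the nearest element of $A_f$. The grid values adjacent to $x_f^{t,\pm}$ form an interval that meets $A_f$. Hence $\phi$ preserves adjacency to $x^{t,\pm}$, and $T\circ\phi$ fits $S'$.

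The map $\phi$ takes values in $B$ and is monotone in each coordinate. So $T\circ\phi$ is computed by a tree no larger than the subtree at $B$. By induction, that subtree has at least $s_{h-1}$ leaves. In particular it is not a leaf, and so $\nu(B)\le\sigma$.

*Useful boxes have total mass at least $\epsilon'$.* Suppose not. We choose stopped boxes that are not useful, one at a time. Let $V$ be the union of their sets $\Gamma(B)$, and let $W$ be its complement.

As long as $\pi(W)>3\epsilon'$,
$$\sum_{B\text{ not useful}}\nu(B)\Pr[X\in W\mid Z\in B]\ge\pi(W)-\epsilon'>2\epsilon' .$$
So some box in this sum has $\Pr[X\in W\mid Z\in B]\ge2\epsilon'$. By Claim 9, choosing it increases $\pi(V)$ by at least $\epsilon'K^{\beta-1}$. After at most $K^{1-\beta}/\epsilon'$ choices, $\pi(V)\ge1-3\epsilon'$.

By (10), all but $4\epsilon'K$ children have $\xi^{U'}\in V$. By (9), only $K^{1-\beta+o(1)}<\epsilon'K$ children own a deep feature of a chosen box. Since at least $5\epsilon'K$ children are good, some good child has $\xi^{U'}\in V$ and owns no such feature. This makes one of the chosen boxes useful, a contradiction.

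*Large size.* There are thus at least $\epsilon'/\sigma$ useful boxes. Their subtrees are disjoint, so $T$ has at least $\epsilon's_{h-1}/\sigma=s_h$ leaves. This completes the induction. At $h=H$,
$$\ln s_H=(1-3\beta-o(1))\,P\ln n\cdot\frac1H\sum_{h=3}^H\Big(\frac{h-2}H\Big)^{1/k}.$$
The average tends to $k/(k+1)$ as $H\to\infty$, and $\frac k{k+1}P=c_m\lambda$. Choosing $H$ large and $\beta$ small in terms of $\eta$ proves the theorem. ∎

### A.5 The law

**Proof of Theorem 1(a).** Suppose there are $a$ positive and $b$ negative examples.

*Upper bound.* If $ab=0$, one leaf suffices. Otherwise, since $\rho<r$, some threshold separates the ball of one positive example from the ball of one negative example. One side loses a positive example and the other loses a negative one. By induction and Pascal's rule, $\binom{a+b}a\le\binom n{\lfloor n/2\rfloor}$ leaves suffice.

*Lower bound.* We use the row-versus-column problem known from symmetric alternation in complexity theory. The features are the entries of an $a\times b$ matrix. Positive example $i$ equals $r$ on row $i$ and $0$ elsewhere. Negative example $j$ equals $-r$ on column $j$ and $0$ elsewhere. The data is $r$-separated.

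Consider inputs with entries $\pm r/2$. A tree that $\rho$-fits the data outputs $+1$ if some row is all positive, and $-1$ if some column is all negative. We show by induction that any such tree has at least $\binom{a+b}a$ leaves. If $ab=0$, the bound is $1$.

Otherwise, we may assume that the root tests the sign of an entry $(i,j)$. In the negative branch, fix all of row $i$ to be negative. What remains solves the $(a-1)\times b$ problem. In the positive branch, fix all of column $j$ to be positive. What remains solves the $a\times(b-1)$ problem. Pascal's rule completes the induction. Take $a=\lfloor n/2\rfloor$ and $b=\lceil n/2\rceil$. ∎

**Proof of Theorem 1(b).**

*Comparing $p$ with $\lambda$.* Fix $s>0$ and let $G(p)=s\ln n$. We show that
$$\frac{p-1}{\lambda-1}\to1\qquad\text{as }\min\{m,n\}\to\infty.\tag{11}$$
Let $E=k\ln(p/\lambda)$. If $m$ is even, then $E=\ln s$. If $m$ is odd, then $E=\ln s+\ln\frac{\ln\ln n}{1+\ln p}$, and $p^k\le s\ln n\le p^{k+1}$ gives $\ln p=\Theta(\ln\ln n/k)$. In both cases
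$$|E|=O\big(1+\ln\min\{k,\ln\ln n\}\big).$$
Since $\lambda-1\ge\ln\lambda$ and $k\ln\lambda=(1+o(1))\ln\ln n$,
$$\Big|\frac{p-1}{\lambda-1}-1\Big|=\frac{\lambda}{\lambda-1}\,\big|e^{E/k}-1\big|=O\Big(\frac{|E|}k+\frac{|E|}{\ln\ln n}\Big)\to0 .$$

*Large $m$.* Let $m$ and $n$ exceed a sufficiently large constant $m_0(\eta)$, and recall that $c_m\to1$. The upper bound follows from Theorem 5(a) and (11). If $m\le\ln^2n$, the lower bound follows from Theorem 6 with $\beta=\eta/20$ and (11).

If $m>\ln^2n$, then $(\lambda-1)\ln n=o(1)$, so it is enough to show that $L\ge n$. This holds for $n$ points on a line, spaced $2r$ apart, with alternating labels.

*Small $m$.* For each of the finitely many $m$ with $2\le m\le m_0$, we have $\lambda\to\infty$. So $1+c_m(\lambda-1)=(1+o(1))c_m\lambda$, and the two bounds follow from Theorems 5(b) and 7. ∎

**Proof of Corollary 2.** By Theorem 1(a) we may assume that $m\ge2$. The constants $c_m$ are bounded above and below, and $\ln\lambda=(1+o(1))(\ln\ln n)/k$.

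By Theorem 1(b), $L$ is polynomial exactly when $\lambda=O(1)$, that is, when $k=\Omega(\ln\ln n)$. It is linear exactly when $\lambda-1=O(1/\ln n)$, that is, when $k=\Omega(\ln n\,\ln\ln n)$. If $\rho/r=t/\ln\ln n$, then $k=(1+o(1))(\ln\ln n)/(2t)$, so $\lambda\to e^{2t}$ and $c_m\to1$. ∎

### A.6 Learning

**Proof of Theorem 8.** Choose a maximal subset $S$ of the sample whose pairwise distances exceed $\kappa$, and return MinExp$(S,\rho+2\kappa)$. Each cube contains at most one point of $S$. So $|S|\le n$, and Theorem 5 applies.

Use the cubes to partition the support into at most $n$ cells. An example $x$ in a cell hit by the sample is within $2\kappa<2r$ of some $x'\in S$. It therefore has the same label as $x'$, and $\mathbb B(x,\rho)\subseteq\mathbb B(x',\rho+2\kappa)$. So the tree $\rho$-fits $x$.

There are at most $2^n$ unions of cells. The probability that a sample of size $M$ misses one of mass greater than $\epsilon$ is at most $2^ne^{-\epsilon M}$. For the stated sample size, this is at most $\delta$. ∎
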